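\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{Remote Modes and Sharp Prior Thresholds for\\
Calibration-Free Bayesian Inference in Count Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DFD-BETEL posterior combines the stationarity equations of the discrete
Fisher divergence with exponentially tilted empirical likelihood. Its existing
theory assumes a compact parameter space, whereas its count applications use
priors with unbounded support. We determine its behavior on the full parameter
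spaces of the Conway--Maxwell--Poisson (CMP) model and the two-node Poisson
graphical model. Under correct specification the population equations have a
single root. The largest observations nevertheless create a second mode, as
high as the first, which drifts to infinity and has volume $n^{-o(1)}$ or more.
We locate this mode and obtain sharp prior thresholds between a
Bernstein--von Mises theorem and the escape of all posterior mass. For a
correctly specified CMP model with independent gamma priors on the mode and
dispersion parameters, the Bernstein--von Mises theorem holds if and only if the
dispersion prior has rate at least $1$. Log-normal priors always give an
inconsistent posterior. For the graphical model with Laplace priors on the
intercepts, the threshold for the sum of the rates is $3/2$. The same boundary
effect makes the generalized posterior based directly on the divergence
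improper under common priors.
\end{abstract}

\section{Introduction}

Many models for counts specify the mass function only up to an infinite sum.
The discrete Fisher divergence (DFD) of \citet{matsubara} avoids this sum by
comparing the masses of neighboring counts. \citet{wang} insert the gradient of
the DFD loss into exponentially tilted empirical likelihood (ETEL). The
resulting posterior, DFD-BETEL, has no learning rate, and they prove a
Bernstein--von Mises (BvM) theorem for it with the sandwich covariance. That
theorem assumes that the parameter space is compact and that ETEL is
exponentially small away from the target. Their CMP and Poisson graphical models,
however, are fitted with priors of unbounded support.

The difference matters because of the form of the loss. An observation $x$ is
penalized through the neighbor ratio at $x$ and rewarded through the ratio at
$x+1$. No penalty offsets the reward one step beyond the sample maximum, so the
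sample loss can be driven to $-\infty$. One then expects a second stationary
point between the intended local minimum and this descent, and ETEL cannot
distinguish one stationary point from another. Where is this second mode, and
when does it capture the posterior?

\paragraph{Related literature.}
Bayesian ETEL is due to \citet{schennach}. BvM theorems for it and its variants
are given by \citet{chib}, \citet{yiu} and \citet{kim}. A standard hypothesis,
used by \citet{chib}, \citet{kim} and \citet{wang}, is a separation condition
that excludes distant modes. Closest to our question, \citet{tang} prove that
several roots of the \emph{population} equation produce a Gaussian mixture
limit. They also observe that the sample equation can have extra roots when the
population equation does not. \citet{liang} give sufficient conditions for
consistency of the maximum empirical likelihood estimator on unbounded sets.
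Their motivating counterexample is the Cauchy score, for which extreme
observations are known to create distant roots \citep{reeds}. These works do not
determine the posterior mass of roots that drift to infinity. For an unrelated
nonparametric example in which a prior tail governs consistency, see
\citet{linero}.

\paragraph{Contributions.}
We locate the remote mode to first order and show that, up to a factor
$n^{o(1)}$, its volume is at least $n^{p/2}$ times that of the intended mode,
where $p$ is the parameter dimension. This gives a BvM theorem that assumes
neither compactness nor separation, and a converse that matches it in the
exponent. To our knowledge, these are the first sharp prior thresholds for the
consistency of an ETEL posterior whose moment equation has a unique population
root. Priors in use fall on both sides. Those of \citet{wang} give a Gaussian
limit. The CMP prior of \citet{benson}, which is harmless with the ordinary
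likelihood, makes DFD-BETEL inconsistent at every true parameter. For the CMP
model we also treat misspecification, and show how the threshold depends on the
tail of the data.

\section{Methodology}

\paragraph{Problem Formulation.}
The observations $X_1,\ldots,X_n$ are independent with mass function $f$ and
empirical distribution $P_n$. We write $Q[\cdot]$ for expectation under a
distribution $Q$, and $\E$ for expectation under $f$. The working models have
unnormalized masses
\begin{align*}
\text{CMP:}\quad & q(x)=(\mu^x/x!)^\nu,
 && x\in\mathbb N_0, && \theta=(\mu,\nu)\in\Theta=(0,\infty)^2,\\
\text{graphical:}\quad & q(x)=\frac{e^{a_1x_1+a_2x_2-\gamma x_1x_2}}{x_1!\,x_2!},
 && x\in\mathbb N_0^2, && \theta=(a_1,a_2,\gamma)\in\Theta=\mathbb R^2\times(0,\infty).
\end{align*}
Thus $p=2$ or $p=3$. The CMP parameterization is that of \citet{guikema}, in
which $\lfloor\mu\rfloor$ is a mode of the distribution. The usual intensity
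parameter is $\lambda=\mu^\nu$.

\paragraph{Discrete Fisher Divergence.}
Let $x^{j\pm}$ be $x$ with its $j$th coordinate shifted by $\pm1$. Put
$r_j(x)=q(x^{j-})/q(x)$, with value zero when $x_j=0$. Then $r_1(x)=(x/\mu)^\nu$
in the CMP model and $r_j(x)=x_je^{-a_j+\gamma x_{3-j}}$ in the graphical model.
The loss, its gradient and the two criteria are
\[
\varphi(x,\theta)=\sum_j\{r_j(x)^2-2r_j(x^{j+})\},\qquad
g=\nabla_\theta\varphi,\qquad J=\E[\varphi],\qquad \widehat J=P_n[\varphi].
\]

\subsection{DFD-BETEL and Its Stationarity Equations}

If the origin is interior to the convex hull of the vectors $g(X_i,\theta)$, let
$\widehat\xi$ minimize $P_n[e^{\xi^\top g}]$ and define the ETEL ratio
\[
R(\theta)=\prod_{i=1}^n
\frac{\exp\{\widehat\xi^\top g(X_i,\theta)\}}{P_n[\exp(\widehat\xi^\top g)]}.
\]
Otherwise set $R(\theta)=0$. The factors average to one, so $R\le1$. Equality
holds at every root of $P_n[g]=0$ at which the $g(X_i,\theta)$ span
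$\mathbb R^p$. For a prior $\Pi$ with density $\pi$, the DFD-BETEL posterior
$\Pi_n$ has density proportional to $R\pi$. A smooth reparameterization
multiplies $g$ by an invertible matrix and leaves $R$ unchanged, so our choice
of coordinates affects only how priors are described.

The two models share a structure. Let $t$ be the last coordinate of $\theta$,
and put $a_1=\nu\log\mu$ in the CMP model. For a distribution $Q$, define the
convex functions
\begin{align*}
\text{CMP:}\quad &\alpha_1(t)=\log Q[x^t\mathbf 1\{x\ge1\}],
 &&\beta_1(t)=\log Q[(x+1)^t],\\
\text{graphical:}\quad &\alpha_j(t)=\log Q[x_j^2e^{tx_{3-j}}],
 &&\beta_j(t)=\log Q[(x_j+1)e^{tx_{3-j}}].
\end{align*}
Then $Q[\varphi]=\sum_j\{e^{\alpha_j(2t)-2a_j}-2e^{\beta_j(t)-a_j}\}$. Hence
$Q[g(\cdot,\theta)]=0$ if and only if
\begin{equation}\label{eq:stat}
a_j=\alpha_j(2t)-\beta_j(t)\ \text{ for all } j,\qquad
\Phi_Q(t):=\sum_je^{2\beta_j(t)-\alpha_j(2t)}\{\beta_j'(t)-\alpha_j'(2t)\}=0.
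\end{equation}

\section{Theoretical Properties}

We first state the assumptions, then describe the modes of $R$, and finally
derive the consequences for the posterior. All proofs are in
Appendix~\ref{app}. At a minimizer $\theta^*$ of $J$, write
$\Gamma=\E[\nabla_\theta g]$, $\Delta=\E[gg^\top]$ and
$\Sigma=\Gamma^{-1}\Delta\Gamma^{-1}$.

\begin{assumption}[Tails]\label{a:tail}
The graphical model is correctly specified. In the CMP model, $f$ is positive,
and $h(x)=\log\{f(x-1)/f(x)\}$ has a limit $h_\infty\in(0,\infty]$ and is
regularly varying with index $\kappa-1$ for some $\kappa\ge1$.
\end{assumption}

\begin{assumption}[Identification]\label{a:id}
The criterion $J$ has a minimizer $\theta^*\in\Theta$, whose last coordinate is
the only zero of $\Phi_f$ on $[0,\infty)$. The matrices $\Gamma$ and $\Delta$
are nonsingular.
\end{assumption}

\begin{assumption}[Prior]\label{a:prior}
The prior is proper, and its density is continuous and positive at $\theta^*$.
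\end{assumption}

CMP distributions and finite Poisson mixtures satisfy Assumption~\ref{a:tail}
with $\kappa=1$ and $h_\infty=\infty$. Negative binomial distributions satisfy
it with $\kappa=1$ and $h_\infty<\infty$. The first two assumptions are
restrictions only under misspecification.

\begin{proposition}[Correct specification]\label{p:id}
If $f$ belongs to the working model, then Assumptions~\ref{a:tail}
and~\ref{a:id} hold, and the true parameter is the only stationary point of $J$.
\end{proposition}

Under these assumptions $\widehat J$ has a local minimizer $\widehat\theta_n$
with $\sqrt n(\widehat\theta_n-\theta^*)\to N(0,\Sigma)$ in distribution
(Lemma~\ref{l:local}). Let $\cB_n$ be the ball of radius $n^{-2/5}$ around it.
The remote mode is centered at $z_n$, defined by
\begin{align*}
\text{CMP:}\quad & m_n=\min\{x:f(x)\le 1/n\},&&\tau_n=\kappa\log n,
 && z_n=(m_n,\tau_n),\\
\text{graphical:}\quad & m_n=\log n/\log\log n,&&\tau_n=\log\log n,
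 && z_n=(\log n,\log n,\tau_n).
\end{align*}
In both cases the largest observed count is asymptotic to $m_n$. With
inequalities read coordinatewise, let
\[
U_n(\epsilon)=\{\theta:\theta\ge(1-\epsilon)z_n\},\qquad
V_n(\epsilon)=\{\theta:(1-\epsilon)z_n\le\theta\le(1+\epsilon)z_n\}.
\]

\begin{theorem}[The remote mode]\label{t:mode}
Under Assumptions~\ref{a:tail} and~\ref{a:id}, the following hold for every
$\epsilon\in(0,1)$ and $\delta>0$.
\begin{enumerate}
\item[(a)] Almost surely, for all large $n$, $R(\theta)<e^{-(\log n)^2}$ for
every $\theta\notin\cB_n\cup U_n(\epsilon)$.
\item[(b)] With probability tending to one,
$\int_{V_n(\epsilon)}R(\theta)\,d\theta\ge n^{-\delta}$.
\item[(c)] In the graphical model, and in the CMP model when $h_\infty=\infty$,
with probability tending to one $V_n(\epsilon)$ contains a stationary point of
$\widehat J$ at which $R=1$.
\end{enumerate}
\end{theorem}

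By comparison, the integral of $R$ over $\cB_n$ has order $n^{-p/2}$. The remote
mode is much wider because it is determined by the most extreme observations.
Only the prior can compensate for this difference. Let $T_n$ be the total
variation distance between $\Pi_n$ and $N(\widehat\theta_n,\Sigma/n)$. We say
that \emph{BvM holds} if $T_n\to0$ in probability, and that \emph{the posterior
escapes} if $\Pi_n\{U_n(1/2)\}\to1$ in probability. An escaping posterior gives
vanishing mass to every bounded set.

\begin{theorem}[Bernstein--von Mises theorem and its converse]\label{t:bvm}
Suppose that Assumptions~\ref{a:tail}--\ref{a:prior} hold.
\begin{enumerate}
\item[(a)] If $\Pi\{U_n(\epsilon)\}=o(n^{-p/2})$ for some $\epsilon\in(0,1)$,
then $T_n\to0$ almost surely.
\item[(b)] If $\inf_{V_n(\epsilon)}\pi\ge n^{-p/2+\delta}$ for some
$\epsilon\in(0,1)$, some $\delta>0$ and all large $n$, then the posterior
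escapes.
\end{enumerate}
\end{theorem}

For the usual prior families the two conditions meet. We state this in terms of
the posterior odds $\Omega_n=\Pi_n(\Theta\setminus\cB_n)/\Pi_n(\cB_n)$.

\begin{theorem}[Sharp thresholds]\label{t:thr}
Suppose that Assumptions~\ref{a:tail}--\ref{a:prior} hold. In each case below,
$\log\Omega_n/\log n$ converges in probability to the stated $\rho$. BvM holds
if $\rho<0$, and the posterior escapes if $\rho>0$.
\begin{enumerate}
\item[(a)] In the CMP model, let $\mu$ and $\nu$ have independent gamma priors
with rates $b_\mu,b_\nu>0$ and arbitrary shapes. Then
\[
\rho=1-\kappa b_\nu-b_\mu/h_\infty .
\]
If $\rho>0$, then $\Pi_n\{V_n(\epsilon)\}\to1$ in probability for every
$\epsilon\in(0,1)$. Under correct specification, BvM holds if and only if
$b_\nu\ge1$.
\item[(b)] In the CMP model, independent log-normal priors on $\mu$ and $\nu$
give $\rho=1$. Any prior under which $\lambda=\mu^\nu$ has a finite moment of
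some positive order gives $\rho=-\infty$.
\item[(c)] In the graphical model, let the three parameters be independent a
priori. Let $\gamma$ be half-normal, and let the density $\pi_j$ of $a_j$
satisfy $-a^{-1}\log\pi_j(a)\to b_j\in[0,\infty]$ as $a\to\infty$. Then
\[
\rho=3/2-b_1-b_2 .
\]
\end{enumerate}
\end{theorem}

Table~\ref{tab} lists some consequences. Under correct specification the
thresholds do not depend on the true parameter. For example, with $\chi^2_3$
priors on $(\mu,\nu)$, the posterior of $\nu/\log n$ converges to a point mass
at one, whatever the true dispersion. Theorem~\ref{t:mode}(a) also supplies a
remedy. If the prior is restricted to $t\le\bar t_n$, where
$\bar t_n\to\infty$ and $\bar t_n=o(\tau_n)$, then BvM holds for every prior
satisfying Assumption~\ref{a:prior}.

\begin{table}[t]
\caption{Limiting behavior of DFD-BETEL under correct specification and
independent priors. In the graphical model, $\gamma$ is half-normal.}
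\label{tab}
\centering\small
\begin{tabular}{llrl}
\toprule
Model & Prior & $\rho$ & Limit\\
\midrule
CMP & $\chi^2_3$ on $\lambda$ and $\nu$ \citep{wang} & $-\infty$ & BvM\\
 & Standard exponential on $\mu$ and $\nu$ & $0$ & BvM\\
 & $\chi^2_3$ on $\mu$ and $\nu$ & $1/2$ & escape\\
 & Gamma$(1,1)$ on $\mu$, Gamma$(1/16,1/4)$ on $\nu$ \citep{benson} & $3/4$ & escape\\
 & Normal on $\log\mu$ and $\log\nu$ & $1$ & escape\\
\midrule
Graphical & Normal on $a_1$ and $a_2$ \citep{wang} & $-\infty$ & BvM\\
 & Student $t$ on $a_1$ and $a_2$ & $3/2$ & escape\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with DFD-Bayes and Standard Bayes.}
Both working models are exponential families, with log-likelihoods that are
concave in the natural parameters. Under correct specification, the ordinary
posterior is therefore consistent and asymptotically normal for all the priors
in Table~\ref{tab}; see, for example, \citet{miller}. The DFD-Bayes posterior of
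\citet{matsubara} is proportional to $\pi\exp(-\eta n\widehat J)$, with
$\eta>0$. It is affected by the descent of the loss to $-\infty$.

\begin{proposition}[Unbounded loss and impropriety]\label{p:improper}
In the CMP model, for every sample, $\inf_\Theta\widehat J=-\infty$, and
DFD-Bayes is improper for all $\eta>0$ under independent gamma or log-normal
priors on $(\mu,\nu)$. In the correctly specified graphical model, with
probability tending to one, $\inf_\Theta\widehat J=-\infty$, and DFD-Bayes is
improper for all $\eta>0$ under independent normal priors on $a_1,a_2$ and a
half-normal prior on $\gamma$.
\end{proposition}

On the full parameter space, the DFD estimator must therefore be understood as a
local minimizer. The global minimizers required by Assumption~1 of
\citet{matsubara} do not exist in these cases. Under the graphical-model priors
of \citet{wang}, DFD-BETEL is asymptotically calibrated, while the probability
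that DFD-Bayes can be normalized tends to zero.

\section{Automobile Insurance Claim Data}

A remote mode is present in the data analyzed by \citet{wang}. The numbers of
policyholders with $0,1,2,3,4$ claims are $96978$, $9240$, $704$, $43$ and $9$
\citep{lemaire}. Evaluating the finite sums in \eqref{eq:stat} with $Q=P_n$
gives
\[
\beta_1'(9)\approx1.313<1.379\approx\alpha_1'(18),\qquad
\beta_1'(10)\approx1.392>1.382\approx\alpha_1'(20).
\]
Hence $\widehat J$ has a stationary point with $9<\nu<10$, at which
$2.8<\mu<3$ and $\lambda>10^4$. The vectors $g(0,\theta)$ and $g(1,\theta)$ are
linearly independent, so ETEL attains its global maximum there. The most likely
value under this fitted distribution is two claims, although over $90\%$ of
policyholders filed none. The published analysis, which has $\nu$ near $0.31$,
suppresses this point through the factor $e^{-\lambda/2}$ in its prior.

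\section{Conclusion}

In both count models, DFD-BETEL has a wide mode generated by the largest
observations, and its consistency depends on whether the prior weight near that
mode is above or below $n^{-p/2}$. The method needs no learning rate, but it
does need a sufficiently light prior tail or a truncation. We have settled the
boundary case $\rho=0$ only for the correctly specified CMP model with gamma
priors. Misspecified graphical models are not covered. Nor are larger graphs,
where a subset of the parameters might escape on its own.

\section*{AI Use Statement}
This manuscript, including its proofs and the numerical example, was produced by
an AI system.

\clearpage
\appendix
\section*{Supplementary Materials}

\section{Theoretical Results and Proofs}\label{app}

Assumptions~\ref{a:tail} and~\ref{a:id} are in force until
Section~\ref{s:props}. We write $N_x$ for the number of observations equal to
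$x$. Constants $C$ may change from line to line.

\subsection{Bounds on the ETEL Ratio}

Both bounds on $R$ come from reweighting the sample. The lower bound is
deterministic.

\begin{lemma}\label{l:lower}
Fix $\theta$ and put $g_i=g(X_i,\theta)$. Suppose that the $p\times n$ matrix
$(g_1,\ldots,g_n)$ has $p$th singular value $\sigma>0$. If $w_i\ge1$ and
$\|\sum_iw_ig_i\|\le\sigma/2$, then
$R(\theta)\ge\exp\{-(2\|w-\mathbf 1\|+1)^2\}$.
\end{lemma}

\begin{proof}
The least-norm solution of $\sum_ie_ig_i=-\sum_iw_ig_i$ has $\|e\|\le1/2$. Thus
$w'=w+e$ satisfies $w_i'\ge1/2$ and $\sum_iw_i'g_i=0$. As the $g_i$ span
$\mathbb R^p$, the origin is interior to their convex hull. Put
$y_i=\widehat\xi^\top g_i$ and $S=-\sum_iy_i=\sum_i(w_i'-1)y_i$. Comparison with
$\xi=0$ gives $\sum_ie^{y_i}\le n$. Therefore $\log R\ge-S$ and
$\sum_i(e^{y_i}-1-y_i)\le S$. For $u\ge-1$,
\[
\sup_y\{uy-(e^y-1-y)\}=(1+u)\log(1+u)-u\le u^2.
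\]
Taking $u=2(w_i'-1)$ and summing gives $2S\le S+4\|w'-\mathbf 1\|^2$, which
proves the claim.
\end{proof}

For the upper bound, put $D_n=(\log n)^2$ and
\[
\cA_n=\Big\{v\in(0,\infty)^n:\sum_iv_i=n,\ \sum_i\log v_i\ge-D_n\Big\},\qquad
P_v=\frac1n\sum_iv_i\delta_{X_i}.
\]
Let $\cE_n$ be the set of $\theta$ such that $P_v[g(\cdot,\theta)]=0$ for some
$v\in\cA_n$. The factors defining $R$ are weights under which $g$ has mean zero.
Hence
\begin{equation}\label{eq:off}
R(\theta)<e^{-D_n}\qquad(\theta\notin\cE_n).
\end{equation}

\begin{lemma}\label{l:count}
Almost surely, for every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$
such that, for all large $n$ and all $v\in\cA_n$:
\begin{enumerate}
\item[(i)] $n^{-1}\sum_i|v_i-1|\le(2D_n/n)^{1/2}$ and $\max_iv_i\le2+2D_n$;
\item[(ii)] $\min_if(X_i)\ge n^{-1-\epsilon}$;
\item[(iii)] $P_v[f^{-(1-\epsilon)}]\le C_\epsilon$;
\item[(iv)] $P_v\{x\}\ge N_x/(2n)$ whenever $N_x\ge6D_n$, and
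$P_v\{x\}\ge f(x)/4$ whenever $f(x)\ge n^{-1+\epsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The convex function $\psi(v)=v-1-\log v\ge0$ satisfies
$\sum_i\psi(v_i)\le D_n$ and $v\le2+2\psi(v)$. Together with Pinsker's
inequality this gives (i). Assumption~\ref{a:tail} implies
$\sum_xf(x)^\epsilon<\infty$ for every $\epsilon>0$. By the strong law,
$P_n[f^{-(1-\epsilon)}]$ is bounded for every $\epsilon\in(0,1)$, which implies
(ii). Part (iii) follows from
\[
P_v[f^{-(1-\epsilon)}]\le2P_n[f^{-(1-\epsilon)}]
 +2D_nn^{-1}\max_if(X_i)^{-(1-\epsilon)}\le C+2D_nn^{-\epsilon^2}.
\]
If $N_x\ge6D_n$, Jensen's inequality shows that the average weight $\bar v$ in
cell $x$ has $\psi(\bar v)\le1/6<\psi(1/2)$, so $\bar v\ge1/2$. Finally, at most
$n$ cells have $f(x)\ge n^{-1+\epsilon}$. For each, Chernoff's bound gives
$\Pr\{N_x<nf(x)/2\}\le e^{-n^\epsilon/8}$. The Borel--Cantelli lemma completes
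(iv).
\end{proof}

From now on we work on the event of probability one on which this lemma and the
strong laws used below hold. An asymptotic statement proved on this event for
arbitrary sequences of weights and parameters, along arbitrary subsequences of
sample sizes, holds uniformly. We use this without further comment.

\subsection{The Mode Near the Target}

The expansion in the next lemma is the usual one for empirical likelihood
\citep{owen,chib}. We need it on the whole of $\cB_n$.

\begin{lemma}\label{l:local}
Almost surely, for large $n$, $\widehat J$ has a local minimizer
$\widehat\theta_n\to\theta^*$, and
$\sqrt n(\widehat\theta_n-\theta^*)\to N(0,\Sigma)$ in distribution. The
following also hold almost surely.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:prior}, $n^{p/2}\int_{\cB_n}R\pi$ converges
to a positive constant, and the total variation distance between
$\Pi_n(\cdot\mid\cB_n)$ and $N(\widehat\theta_n,\Sigma/n)$ tends to zero.
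\item[(b)] If $\theta_n\in\cE_n\setminus\cB_n$, then its last coordinate $t_n$
tends to infinity.
\end{enumerate}
\end{lemma}

\begin{proof}
On compact parameter sets, $g$ and $\nabla_\theta g$ have a polynomial envelope
in the CMP model and an envelope $Ce^{C(x_1+x_2)}$ in the graphical model. The
same is true, for $t$ in a bounded subset of $[0,\infty)$, of the integrands
defining $\alpha_j,\beta_j$ and their derivatives. These envelopes have all
moments. Thus uniform strong laws apply, and the sample maxima of the envelopes
are at most $n^{o(1)}$.

Choose a small closed ball $\cB$ around $\theta^*$. For large $n$, the map
$\theta\mapsto\theta-\Gamma^{-1}P_n[g(\cdot,\theta)]$ sends $\cB$ into itself
and has Lipschitz constant at most $1/2$. Its fixed point $\widehat\theta_n$
satisfies
\begin{equation}\label{eq:inv}
\|\theta-\widehat\theta_n\|\le C\|P_n[g(\cdot,\theta)]\|\qquad(\theta\in\cB).
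\end{equation}
Taking $\theta=\theta^*$ gives consistency. The point is a local minimizer
because $\Gamma$ is positive definite. Taylor's theorem and the central limit
theorem give asymptotic normality.

(a) All estimates here are uniform in $\theta\in\cB_n$. We have
$\bar g:=P_n[g]=\{\Gamma+o(1)\}(\theta-\widehat\theta_n)=O(n^{-2/5})$. On
$\|\xi\|\le n^{-1/3}$, the convex function $P_n[e^{\xi^\top g}]$ has Hessian
$\Delta+o(1)$, and it exceeds one on the boundary. Its minimizer therefore lies
inside this ball, the convex hull condition holds, and
$\widehat\xi=-\{\Delta^{-1}+o(1)\}\bar g$. Consequently
\[
\log R=n\widehat\xi^\top\bar g-n\log P_n[e^{\widehat\xi^\top g}]
=-\{1+o(1)\}\frac n2(\theta-\widehat\theta_n)^\top\Sigma^{-1}(\theta-\widehat\theta_n).
\]
Rescaling by $\sqrt n$ and applying dominated convergence proves (a).

(b) Let $v\in\cA_n$ be weights for $\theta_n$, and suppose that
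$t_n\to t_\infty<\infty$ along a subsequence. By Lemma~\ref{l:count}(i), the
functions $\alpha_j,\beta_j$ of $P_v$ and their derivatives converge to those of
$f$, uniformly on bounded subsets of $[0,\infty)$. So $\Phi_f(t_\infty)=0$, and
\eqref{eq:stat} and Assumption~\ref{a:id} give $\theta_n\to\theta^*$.
Lemma~\ref{l:count}(i) also gives
$\|P_n[g(\cdot,\theta_n)]\|\le n^{-1/2+o(1)}$. By \eqref{eq:inv},
$\theta_n\in\cB_n$ eventually, a contradiction.
\end{proof}

\subsection{Location of the Remote Mode}

In the CMP model let $H(x)=-\log f(x)$ and $y(u)=\min\{x:\kappa H(x)\ge u\}$, so
that $m_n=y(\tau_n)$. We use the following consequences of
Assumption~\ref{a:tail} \citep[Section~1.5]{bgt}. By Karamata's theorem,
$H(x)\sim xh(x)/\kappa$. By the uniform convergence theorem,
$H(\lfloor sx\rfloor)/H(x)\to s^\kappa$ uniformly for bounded $s\ge0$. By
Potter's bound, this ratio is at least $s^{\kappa/2}/2$ for all $s\ge1$ when $x$
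is large. Finally, $y$ is regularly varying with index $1/\kappa$, and
$\kappa H(y(u))\sim u$.

In the graphical model,
$f(x)\le Ce^{C(x_1+x_2)}/(x_1!\,x_2!)$. Also $-\log f(k,y)\sim y\log y$ for
$k\in\{0,1\}$, and likewise with the coordinates exchanged. In either model,
parts (ii) and (iv) of Lemma~\ref{l:count} now show that the largest observed
count $M$ satisfies $M\sim m_n$.

\begin{lemma}\label{l:tilt}
Let $v\in\cA_n$ and $t=t_n\to\infty$, and define $\alpha_j,\beta_j$ and $\Phi$
from $P_v$.
\begin{enumerate}
\item[(a)] If $\limsup t/\tau_n<1$, then $\Phi(t)<0$ for large $n$.
\item[(b)] If $\liminf t/\tau_n\ge1$, then each
$\Lambda\in\{\alpha_j,\beta_j\}$ satisfies
\[
\Lambda(t)+\log n=
\begin{cases}
t\log m_n+o(t)&\text{in the CMP model},\\
tm_n+o(tm_n)&\text{in the graphical model}.
\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{CMP model.} Put $u=t\wedge\tau_n$. We show that, for any $t\to\infty$,
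\begin{equation}\label{eq:lap}
\Lambda(t)=t\log y(u)-u/\kappa+o(t),\qquad \Lambda'(t)=\log y(u)+o(1).
\end{equation}
For fixed $s\in(0,1)$, Lemma~\ref{l:count}(iv) applies to the cell
$x=\lfloor sy(u)\rfloor$. Thus
\[
\beta_1(t)\ge\alpha_1(t)\ge t\log x-H(x)-\log4
\ge t\log y(u)+t\log s-u/\kappa-o(t).
\]
Letting $s\uparrow1$ gives the lower bound in the first relation. For the upper
bound it suffices to take $t=u$. Indeed,
$\beta_1(t)\le\beta_1(u)+(t-u)\log(M+1)$, and $M\sim y(u)$ when $t>u$. By
Lemma~\ref{l:count}(iii),
\begin{align*}
\beta_1(u)&\le\log C_\epsilon+\sup_x\{u\log(x+1)-(1-\epsilon)H(x)\}\\
&=u\log y(u)+u\sup_{s>0}\{\log s-(1-\epsilon)s^\kappa/\kappa\}+o(u).
\end{align*}
Here we substituted $x+1=sy(u)$. Small $s$ are excluded by $H\ge0$, large $s$
are excluded by Potter's bound, and uniform convergence applies in between. The
last supremum is $-\{1+\log(1-\epsilon)\}/\kappa$. Letting
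$\epsilon\downarrow0$ proves the first relation.

For the second, pass to a subsequence along which
$\tau_n/t\to\zeta\in[0,\infty]$, and consider the convex functions
$F_n(c)=\{\Lambda(ct)-ct\log y(u)\}/t$. The first relation, applied at $ct$,
shows that for $c$ near one they converge to
\[
F(c)=\begin{cases}
\{c\log(c\wedge\zeta)-(c\wedge\zeta)\}/\kappa,&\zeta\ge1,\\
-\zeta/\kappa,&\zeta<1.
\end{cases}
\]
In every case $F$ is differentiable at one with $F'(1)=0$. Convexity gives
$F_n'(1)\to0$, which is the second relation.

Part (b) follows from the first relation in \eqref{eq:lap}. The second gives
$\beta_1'(t)-\alpha_1'(2t)=\kappa^{-1}\log\{t/(2t\wedge\tau_n)\}+o(1)$ when
$t\le\tau_n$, which proves (a).

\emph{Graphical model.} Lemma~\ref{l:count}(iii), applied with $\epsilon/2$,
shows that $P_v[(x_j+1)^2(x_{3-j}!)^{1-\epsilon}]$ is bounded. The inequality
$z^y/y!\le e^z$ with $z=e^{t/(1-\epsilon)}$ then gives
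\begin{equation}\label{eq:dexp}
\Lambda(t)\le C_\epsilon+e^{t/(1-\epsilon)}\qquad(t\ge0).
\end{equation}
Since $\beta_j$ is convex and nonnegative on $[0,\infty)$, it follows that
$\beta_j'(t)\le\beta_j(t+1)\le e^{\{1+o(1)\}t}$.

For (a), suppose that $t\le c\tau_n$ with $c<1$. Choose $c'\in(1,2)$ with
$cc'<1$, and put $y=\lfloor e^{c't}\rfloor\le(\log n)^{cc'}$.
Lemma~\ref{l:count}(iv) applies to the cells $(1,y)$ and $(y,1)$, so
$\alpha_j(2t)\ge\{2-c'-o(1)\}ty$. By convexity,
\[
\alpha_j'(2t)\ge\frac{\alpha_j(2t)-\alpha_j(0)}{2t}\ge\{1-c'/2-o(1)\}y .
\]
This eventually exceeds $\beta_j'(t)$ for both $j$.

For (b), the same cells with $y=\lfloor sm_n\rfloor$ and $s<1$ give
$\Lambda(t)+\log n\ge t\lfloor sm_n\rfloor$. In the other direction,
\eqref{eq:dexp} gives $\Lambda(t_0)\le o(\log n)$ at
$t_0=(1-2\epsilon)\tau_n$. Since $\Lambda'\le M$ and $\tau_nm_n=\log n$,
\[
\Lambda(t)+\log n\le\{1+o(1)\}\log n+(t-t_0)M\le\{1+2\epsilon+o(1)\}tm_n .
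\]
Let $s\uparrow1$ and $\epsilon\downarrow0$.
\end{proof}

Combining Lemma~\ref{l:tilt} with \eqref{eq:stat}, every sequence
$\theta_n\in\cE_n$ with $t_n\to\infty$ satisfies
\begin{equation}\label{eq:loc}
\liminf t_n/\tau_n\ge1,\qquad
\mu\sim m_n\ \ \text{(CMP)},\qquad a_1\sim a_2\sim t_nm_n\ \ \text{(graphical)}.
\end{equation}

\subsection{Existence and Width of the Remote Mode}

\begin{lemma}\label{l:sign}
Fix $c\in(1,2)$. There is a random $W\ge0$ with $W=O_p(1)$ and the following
property. If a suitable observation has weight $1+W$ and all others have weight
one, then the normalized weighted distribution $Q$ satisfies
$\Phi_Q(c\tau_n)>0$ with probability tending to one. One may take $W=0$ in the
graphical model, and in the CMP model when $h_\infty=\infty$.
\end{lemma}

\begin{proof}
Put $t=c\tau_n$.

\emph{CMP model.} Let $e_x=nf(x)$. We first claim that
\begin{equation}\label{eq:K}
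K:=\sup_x\max\{N_x/e_x,\ e_x/(N_x+1)\}=O_p(1).
\end{equation}
The ratio $f(x+1)/f(x)$ is eventually bounded by a constant below one. Hence,
for all $s>0$, $\sum_{e_x<s}e_x\le Cs$ and $\sum_{e_x\ge s}e_x^{-1}\le C/s$. The
probability that some cell with $e_x<s$ is occupied is at most $Cs$. By
Chebyshev's inequality, the probability that $|N_x-e_x|>be_x$ for some cell with
$e_x\ge s$ is at most $C/(sb^2)$. Taking $s$ small and then $b$ large controls
the first ratio in \eqref{eq:K}. Taking $b=1/2$ and $s$ large controls the
second.

Next, $H(M)-H(M-k)\le\{1+o(1)\}kh(M)$ uniformly in $1\le k\le M$. For $k\le M/2$
this follows from the uniform convergence theorem for $h$. For $k>M/2$ it
follows from that for $H$ and the inequality $1-(1-s)^\kappa\le\kappa s$. As
$e_M\le2KN_M$, we obtain
\[
N_{M-k}\le2K^2N_M\exp[\{1+o(1)\}kh(M)].
\]
Define
\[
s_k=(M+1)\log\frac{M+1}{M+1-k}\ge k,\qquad
Y=\sum_{k=1}^MN_{M-k}\,s_k\,e^{-ts_k/(M+1)}.
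\]
Since $\tau_n\sim Mh(M)$, we have $t/(M+1)\sim ch(M)$. With $b=(c-1)h(M)/2$ and
$n$ large, it follows that
\begin{equation}\label{eq:Y}
Y\le2K^2N_M\sum_{k=1}^Ms_ke^{-bs_k}
\le2K^2N_M\,\frac2b\sum_{k\ge1}e^{-bk/2}\le\frac{8K^2N_M}{b^2}.
\end{equation}
Give the extra weight $W=(Y-N_M)_+$ to one observation equal to $M$. If
$h_\infty=\infty$, then \eqref{eq:Y} shows that $W=0$ with probability tending
to one. Otherwise $N_M\le Ke_{M+1}e^{h(M+1)}\le K^2e^{h(M+1)}=O_p(1)$, and so
$W=O_p(1)$.

At $x=M-k$ we have $\log\{(x+1)/M\}=(s_1-s_k)/(M+1)$, where $s_0=0$ and $s_1>1$.
Therefore $\beta_1'(t)-\log M$ has the sign of
\[
(N_M+W)s_1+\sum_{k=1}^MN_{M-k}(s_1-s_k)e^{-ts_k/(M+1)}>N_M+W-Y\ge0.
\]
Since $\alpha_1'\le\log M$, this gives $\Phi_Q(t)>0$.

\emph{Graphical model.} The marginal mass function of $x_2$ satisfies
$f_2(y)\asymp e^{a_2^*y}/y!$. Given $x_2=y$, the count $x_1$ is Poisson with
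mean $e^{a_1^*-\gamma^*y}$. Let $y_n$ be the largest $y$ with
$nf_2(y)\ge\log n$. Then $y_n\sim m_n$ and $\sum_{y>y_n}nf_2(y)=O(\log n)$. For
$1\le y\le y_n+1$ we have $f_2(y-1)/f_2(y)\le Cy\le\log n$, and hence
$nf_2(y_n-k)\le(\log n)^{k+2}$ for $0\le k\le y_n$. Fix an integer
$k_0>2/(c-1)$. Each of the following has probability tending to one.
\begin{enumerate}
\item[(E1)] Some observation has $X_{i2}=y_n$. The failure probability is at
most $1/n$.
\item[(E2)] No observation has both $X_{i1}\ge1$ and $X_{i2}>y_n-k_0$. The
expected number of such observations is at most
$C(\log n)^{k_0+2}e^{-\gamma^*y_n}\to0$.
\item[(E3)] $\sum_i(X_{i1}+1)e^{t(X_{i2}-y_n)}(y_n-k_0-X_{i2})_+<1$. The
expectation of this sum is at most
$C\sum_{k>k_0}k(\log n)^{2-(c-1)k}\to0$.
\end{enumerate}
By (E1) and (E3),
$\sum_i(X_{i1}+1)e^{t(X_{i2}-y_n)}(X_{i2}-y_n+k_0)>k_0-1\ge0$. Thus
$\beta_1'(t)>y_n-k_0$, whereas (E2) gives $\alpha_1'(2t)\le y_n-k_0$. The same
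argument applies with the coordinates exchanged, so $\Phi_{P_n}(t)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mode}]
Lemma~\ref{l:local}(b) and \eqref{eq:loc} show that eventually
$\cE_n\subset\cB_n\cup U_n(\epsilon)$. Part (a) follows from \eqref{eq:off}.

For (b), choose $c\in(1,1+\epsilon)$ and let $w$ be the weights of
Lemma~\ref{l:sign}. We work on the event that $\Phi_Q(c\tau_n)>0$ and
$W\le(\log n)^{1/4}$, whose probability tends to one. The normalized weights
$v=nw/(n+W)$ satisfy $\sum_i\log v_i\ge-W$, so $v\in\cA_n$. By
Lemma~\ref{l:tilt}(a), $\Phi_Q(\tau_n/2)<0$. Hence $\Phi_Q$ has a zero in
$(\tau_n/2,c\tau_n)$, and \eqref{eq:stat} gives a point $\widetilde\theta$ with
$\sum_iw_ig(X_i,\widetilde\theta)=0$. This point satisfies \eqref{eq:loc}. So do
all points of the unit ball around it, and this ball is contained in
$V_n(\epsilon)$ for large $n$. The following estimates are uniform over the
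ball.

By Lemma~\ref{l:tilt}(b),
\[
\sum_iw_ir_j(X_i)^2=(n+W)e^{\alpha_j(2t)-2a_j}=n^{o(1)},\qquad
\sum_iw_ir_j(X_i^{j+})=(n+W)e^{\beta_j(t)-a_j}=n^{o(1)}.
\]
Differentiating a summand twice in $\theta$ multiplies it by a factor of size at
most $(\log n)^{O(1)}$. Therefore $\theta\mapsto\sum_iw_ig(X_i,\theta)$ has
Lipschitz constant at most $n^{o(1)}$.

Fix $\eta\in(0,1/5)$. We claim that the singular value in Lemma~\ref{l:lower}
satisfies $\sigma\ge n^{-5\eta}$ for large $n$. It suffices to find $p$ columns
with this property. All cells used below are occupied, by
Lemma~\ref{l:count}(iv).

In the CMP model take $x^{(k)}=\lfloor e^{-k\eta/\kappa}m_n\rfloor$ for $k=1,2$.
Both $r_1(x^{(k)})$ and $r_1(x^{(k)}+1)$ have the form
$\exp[-\{k\eta/\kappa+o(1)\}\nu]\ge n^{-4\eta-o(1)}$. In particular,
$r_1(x^{(k)})^2/r_1(x^{(k)}+1)\to0$. Since
$\nabla_\theta\log r_1(x)=(-\nu/\mu,\log(x/\mu))^\top$,
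\[
\operatorname{diag}(-\mu/\nu,1)\,g(x^{(k)},\theta)
=-2r_1(x^{(k)}+1)\{(1,-k\eta/\kappa)^\top+o(1)\}.
\]
The two limiting vectors are linearly independent, and
$|\log(\mu/\nu)|=o(\log n)$. The claim follows.

In the graphical model take $y^{(k)}=\lfloor(1-k\eta)m_n\rfloor$ for $k=1,2$.
For these values of $y$,
\begin{align*}
g((0,y),\theta)&=2e^{\gamma y-a_1}(1,0,-y)^\top+O(n^{-1+o(1)}),\\
g((y,0),\theta)&=2e^{\gamma y-a_2}(0,1,-y)^\top+O(n^{-1+o(1)}),
\end{align*}
and $e^{\gamma y-a_j}\ge n^{-4\eta-o(1)}$. The matrix with columns
$(1,0,-y^{(1)})$, $(1,0,-y^{(2)})$ and $(0,1,-y^{(1)})$ has a nonzero integer
determinant and entries $O(\log n)$. Its least singular value is therefore at
least $n^{-o(1)}$, and the claim follows again.

If $\|\theta-\widetilde\theta\|\le n^{-6\eta}$, we now have
$\|\sum_iw_ig(X_i,\theta)\|\le\sigma/2$. Lemma~\ref{l:lower} gives
$R(\theta)\ge\exp\{-(2W+1)^2\}=n^{-o(1)}$. Thus
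$\int_{V_n(\epsilon)}R\ge n^{-6p\eta-o(1)}$, and taking $6p\eta<\delta$ proves
(b). When $W=0$, the point $\widetilde\theta$ is a root of $P_n[g]=0$ with
$\sigma>0$. This proves (c).
\end{proof}

\subsection{Proofs of the Posterior Limit Theorems}

\begin{proof}[Proof of Theorem~\ref{t:bvm}]
Lemma~\ref{l:local}(a) gives $T_n\le\Omega_n+o(1)$. Together with
Theorem~\ref{t:mode} and $R\le1$, it also gives, for every $\epsilon\in(0,1)$
and $\delta'>0$,
\begin{equation}\label{eq:odds}
n^{p/2-\delta'}\inf_{V_n(\epsilon)}\pi\ \le\ \Omega_n\ \le\
Cn^{p/2}\big[\Pi\{U_n(\epsilon)\}+e^{-D_n}\big].
\end{equation}
The upper bound holds almost surely for large $n$, which proves (a). The lower
bound holds with probability tending to one, so $\Omega_n\to\infty$ in
probability in case (b). The posterior mass outside $\cB_n\cup U_n(1/2)$ is at
most $Cn^{p/2}e^{-D_n}$. Hence $\Omega_n\to\infty$ implies escape.
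\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:thr}]
\emph{Exponents.} In (a), $m_n/\log n\to1/h_\infty$, because
$\log n\sim m_nh(m_n)/\kappa$ and $\kappa=1$ when $h_\infty<\infty$. With
$b=\kappa b_\nu+b_\mu/h_\infty$, it follows that
\[
\inf_{V_n(\epsilon)}\pi\ge n^{-(1+\epsilon)b-o(1)},\qquad
\Pi\{U_n(\epsilon)\}\le n^{-(1-\epsilon)b+o(1)}.
\]
The same bounds hold with $b=0$ for the log-normal priors in (b), and with
$b=b_1+b_2$ in (c) when this sum is finite. Letting $\epsilon$ and $\delta'$
decrease to zero in \eqref{eq:odds} gives $\rho=p/2-b$. If $b_1+b_2=\infty$,
then $\Pi\{U_n(1/2)\}$ decays faster than every power of $n$, so
$\rho=-\infty$. The same holds under the moment condition in (b), by Markov's
inequality, since $\log\lambda\ge\frac12\tau_n\log(m_n/2)$ on $U_n(1/2)$. The
consequences of the sign of $\rho$ were shown in the preceding proof.

\emph{Concentration in (a).} Suppose that $b<1$. By Theorem~\ref{t:mode}(b),
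$\int R\pi\ge n^{-b-o_p(1)}$. The set $\cB_n$ and the complement of $\cE_n$
together contribute $O(1/n)$ to this integral. By \eqref{eq:loc}, every other
point outside $V_n(\epsilon)$ has $\nu>(1+\epsilon)\tau_n$ and
$\mu\ge\{1-o(1)\}m_n$. Such points have prior mass at most
$n^{-b-\epsilon\kappa b_\nu+o(1)}$. Hence $\Pi_n\{V_n(\epsilon)\}\to1$ in
probability.

\emph{The boundary case in (a).} Under correct specification,
$h(x)=\nu^*\log(x/\mu^*)$ and $\rho=1-b_\nu$. It remains to treat $b_\nu=1$. We
show that, with probability tending to one,
\begin{equation}\label{eq:crit}
\Phi_{P_v}(\nu)<0\quad\text{for all }v\in\cA_n\text{ and all }
\nu\in[\tfrac34\log n,\log n].
\end{equation}
By \eqref{eq:K} we may assume that $K\le M$. Then $1/M\le e_M\le Me^{h(M+1)}$,
so $\log n=H(M)+O(\log M)$. Put $t_0=\log n$ and $t_1=Mh(M)$. Stirling's formula
gives
\[
t_1-t_0=\nu^*M+O(\log M),\qquad t_0\sim t_1\sim\nu^*M\log M.
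\]
Define the convex functions
\[
A(t)=\log\sum_iv_i(X_i/M)^t\ \le\ B(t)=\log\sum_iv_i\{(X_i+1)/M\}^t,\qquad t>0.
\]
The sign of $\Phi_{P_v}(\nu)$ is that of $B'(\nu)-A'(2\nu)$. Since $h$ is
increasing, $N_{M-k}\le Ke_Me^{kh(M)}$. Also
$\{(M-k+1)/M\}^{t_1}\le e^{-(k-1)h(M)}$ and $v_i\le2+2D_n$. Summing over
$0\le k\le M$ gives $B(t_1)\le C\log M$.

For $\lfloor M^{1/4}\rfloor\le k\le\sqrt M$, we have
$\log e_{M-k}=kh(M)+O(\log M)$ and $N_{M-k}\ge e_{M-k}/K-1\ge6D_n$. Keeping only
this cell and using Lemma~\ref{l:count}(iv) gives
\[
A(t)\ge k(t_1-t)/M-C\log M\qquad(0<t\le2t_0).
\]
We apply this with $k=\lfloor\sqrt M\rfloor$ at $t=t_0$, and with
$k=\lfloor M^{1/4}\rfloor$ at $t=2\nu$. For $\nu$ as in \eqref{eq:crit} we have
$2\nu-t_1\ge t_0/3$, and convexity yields
\[
B'(\nu)\le\frac{B(t_1)-B(t_0)}{t_1-t_0}\le-\frac{1-o(1)}{M^{1/2}},\qquad
A'(2\nu)\ge\frac{A(2\nu)-A(t_1)}{2\nu-t_1}\ge-\frac{C}{M^{3/4}}.
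\]
This proves \eqref{eq:crit}. With \eqref{eq:loc}, it shows that
$\cE_n\setminus\cB_n\subset\{\nu>\log n,\ \mu\ge m_n/2\}$ with probability
tending to one. This set has prior mass at most
$n^{-1}(\log n)^{O(1)}e^{-b_\mu m_n/2}=o(1/n)$, since
$m_n\sim\log n/(\nu^*\log\log n)$. Thus $\Omega_n\to0$ in probability, and BvM
holds.
\end{proof}

\subsection{Proofs of the Propositions}\label{s:props}

\begin{proof}[Proof of Proposition~\ref{p:id}]
Assumption~\ref{a:tail} is immediate. Use the natural parameter
$\vartheta=(a_1,\nu)$ or $(a_1,a_2,\gamma)$, with true value $\vartheta^*$ and
true ratios $r_j^*$. For $x_j\ge1$ we can write
$r_j(x)=r_j^*(x)\exp\{(\vartheta-\vartheta^*)^\top d_j(x)\}$. Here
$d_1=(-1,\log x)$ in the CMP model, while $d_1=(-1,0,x_2)$ and $d_2=(0,-1,x_1)$
in the graphical model. This extends $J$ smoothly to $\mathbb R^p$. The identity
$f(x)=f(x^{j+})r_j^*(x^{j+})$ gives $\E[r_j(x^{j+})]=\E[r_j^*(x)r_j(x)]$, and
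hence
\[
J(\vartheta^*+su)-J(\vartheta^*)
=\sum_j\E\big[r_j^*(x)^2\{e^{su^\top d_j(x)}-1\}^2\big].
\]
The vectors $d_j(x)$ with $x_j\ge1$ span $\mathbb R^p$. For $u\ne0$, the right
side therefore has a strictly positive derivative at every $s>0$ and a strictly
positive second derivative at $s=0$. So $\vartheta^*$ is the minimizer and the
only stationary point in $\mathbb R^p$, and $\Gamma$ is positive definite. By
\eqref{eq:stat}, $\Phi_f$ has only one zero. Finally, $g(\cdot,\theta)$ has mean
zero under the model with parameter $\theta$. Differentiating this identity
gives $\Gamma=-\E[g\,\dot\ell^\top]$, where $\dot\ell$ is the likelihood score.
If $u^\top\Delta u=0$, then $u^\top g=0$ almost surely, so $u^\top\Gamma=0$ and
$u=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:improper}]
In the CMP model, take $\mu\in[M+1/4,M+1/2]$. Then $r_1(X_i)\le1$ for all $i$,
and
\[
n\widehat J\le n-2\Big(\frac{M+1}{M+1/2}\Big)^\nu .
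\]
On this strip $\exp(-\eta n\widehat J)$ grows doubly exponentially in $\nu$,
while the prior density is at least $e^{-C\nu}$ for large $\nu$. Both claims
follow.

In the graphical model let $M_j=\max_iX_{ij}$. On the events (E1) and (E2) in
the proof of Lemma~\ref{l:sign}, every observation with $X_{i1}\ge1$ has
$X_{i2}\le M_2-1$. Take $a_1\in\gamma(M_2-1/2)+[0,1]$ and
$a_2\in\gamma M_1+[0,1]$. Then $r_j(X_i)\le M_j$ for all $i$ and $j$, while
$r_1(X_i^{1+})\ge e^{\gamma/2-1}$ when $X_{i2}=M_2$. Thus
\[
n\widehat J\le n(M_1^2+M_2^2)-2e^{\gamma/2-1}.
\]
For each $\gamma$ this region has area one. For large $\gamma$ the prior density
on it is at least $e^{-C\gamma^2}$, with $C$ depending on the sample. Hence
$\widehat J$ is unbounded below and the integral of
$\pi\exp(-\eta n\widehat J)$ diverges.
\end{proof}

\end{document}
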